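# Equivalence of Gaussian linear discriminant analysis and linear regression on high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis is often computed by penalized least squares on coded class labels. Since the labels do not follow a linear model, its theory has been built separately from that of regression, often under stronger conditions. We show that regression theory can be transferred when the $K$ classes are normal with a common covariance matrix. First, a centered sample of size $n$ can be converted into a Gaussian regression sample with standardized response, and back. When the two sample sizes differ by at least $K$, we find the Le Cam deficiency of the larger sample exactly, in the worst case over the dimension. It is at most $1/n$ once $O(\sqrt{n(K+\log n)})$ observations are given up. Second, least squares methods need no conversion. For two classes and $n\ge4$, the probability of any outcome is at most $(3/\sqrt8)e^{5/(3n-6)}$ times its probability in a matching fixed-design Gaussian regression with standardized response, whatever the dimension, means and covariance. The limit $3/\sqrt8\approx1.061$ is sharp. For fixed $K$ and methods that do not depend on the coding, the sharp limit is $(9/8)^{K(K-1)/4}$. As two-class applications, we obtain the oracle property of concave penalties at the regression rates under a sparse eigenvalue condition, a consistent information criterion, and finite-sample false discovery rate control when $n$ exceeds twice the dimension.

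**Keywords:** linear discriminant analysis, Le Cam deficiency, concave penalties, oracle property, high dimension

## 1. Introduction

Linear Discriminant Analysis (LDA) has been tied to least squares since Fisher (1936): regressing a numerical code of the class label on the inputs gives the LDA direction. When the number of inputs $p$ exceeds the sample size $n$, this identity suggests adding a penalty (Clemmensen *et al.*, 2011; Mai *et al.*, 2012). However, the identity is only algebraic. The coded label is discrete, its conditional mean is not linear, and its residual is not independent of the inputs. Hence the algorithms of regression have been reused, while its theorems have had to be proved again.

This has been done one method at a time. Mai *et al.* (2012) proved selection consistency for the $\ell_1$-penalty, and Kolar and Liu (2015) sharpened the sample size requirement under an irrepresentable condition. Gaynanova and Kolar (2015) and Gaynanova (2020) treated several classes. Cai and Zhang (2019) derived minimax rates, and Bing and Wegkamp (2023) analyzed the least squares formulation in latent factor models.

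Kwon *et al.* (2024) studied concave penalties and recorded a gap between the two theories. With $q$ signal variables, their oracle property requires $q=o(n^{1/3})$ and coefficients much larger than $q\sqrt{\log p/n}$. Regression allows $q$ nearly of order $n$ and needs no factor $q$. They attributed the gap to the random design, and left open the choice of the tuning parameter by an information criterion. This raises a question that goes beyond any one penalty: how different is LDA from linear regression as a statistical problem?

In this paper, we answer the question for $K$ normal classes with a common nonsingular covariance matrix. The following three results need no condition on the dimension, sparsity, eigenvalues, class proportions or distances between the classes.

- Theorem 1 converts a centered LDA sample into independent observations from a Gaussian linear model with standardized response, and back. The conversions have the smallest possible error in the worst case over $p$, and they cost $o(n)$ observations when $K=o(n)$.
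- Theorem 2, our main result, concerns methods applied to the labels without conversion. For two classes, their error probabilities are at most about $1.061$ times those in a fixed-design Gaussian regression with standardized response. We find the sharp limiting factor for each fixed $K$, for methods that do not depend on the coding.
- Theorem 3 removes this factor for probabilities that do not depend on the noise level, either exactly or in the limit.

Theorem 4 then closes the gap of Kwon *et al.* (2024) and supplies the information criterion. Theorem 5 gives false discovery rate control for two classes when $n>2p$.

Several ingredients are classical. Fisher (1938), Bartlett (1939) and Rao (1946) found that the usual regression tests are exact for discriminant coefficients, and Theorem 3(a) extends this by the completeness argument of Lehmann and Scheffé (1950). The linear map in Theorem 1 comes from the comparison of two fixed designs by Hansen and Torgersen (1974); see Swensen (1980) for deficiencies in that setting, and Brennan and Bresler (2020) for rotations in average-case reductions. Our step is to take a random Gaussian target, which reverses the direction of the regression, and to prove the resulting conversion optimal. To our knowledge, the inequality in Theorem 2 has no earlier counterpart.

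Section 2 describes the models, Section 3 compares them, and Section 4 gives the applications. Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. Discriminant analysis and least squares

### 2.1. Linear discriminant analysis

We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\rho_{\min}$ and $\rho_{\max}$ denote extreme eigenvalues. We write $x_n\ll y_n$ if $x_n/y_n\to0$.

We condition on the labels $c_i\in\{0,\dots,K-1\}$, $i\le n$, where $K\ge2$ and no class is empty. The inputs are independent with

$$x_i\sim N(\mu_{c_i},\Sigma),\qquad \Sigma\succ0. \tag{2.1}$$

Let $Z$ be the centered $n\times p$ design matrix and $d=K-1$. As in optimal scoring (Hastie *et al.*, 1994), the labels are coded by an $n\times d$ matrix $Y$ whose $i$th row depends only on $c_i$, with $1^TY=0$ and $Y^TY=nI$. Then $\mathbf EZ=Y\Theta^T$ for a unique $p\times d$ matrix $\Theta$. The columns of

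$$B^{\rm BS}=\Sigma^{-1}\Theta$$

span the Bayes directions $\Sigma^{-1}(\mu_c-\mu_0)$. For two classes of sizes $n_0$ and $n_1$, the codes are $-\sqrt{n_1/n_0}$ and $\sqrt{n_0/n_1}$, and $\Theta=\sqrt{n_0n_1}(\mu_1-\mu_0)/n$.

Let $O$ be uniformly distributed over the $(n-1)\times n$ matrices with $OO^T=I$ and $O1=0$, independently of the data. We call

$$Z_*=OZ,\qquad Y_*=OY$$

the rotated sample. Since $Z_*^TZ_*=Z^TZ$ and $Z_*^TY_*=Z^TY$, the rotation leaves every penalized least squares objective unchanged. For such methods it is only a device in the proofs. Any other regression method can be applied to the rotated sample.

### 2.2. Two Gaussian regression models

Let

$$\Omega=\Sigma+\Theta\Theta^T,\qquad \Psi_0=(I+\Theta^T\Sigma^{-1}\Theta)^{-1},\qquad B^{\rm OR}=\Omega^{-1}\Theta=B^{\rm BS}\Psi_0 .$$

The *random-design model* is

$$\tilde x\sim N(0,\Omega),\qquad \tilde y\mid\tilde x\sim N\big((B^{\rm OR})^T\tilde x,\Psi_0\big). \tag{2.2}$$

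Equivalently, $\tilde y\sim N(0,I)$ and $\tilde x\mid\tilde y\sim N(\Theta\tilde y,\Sigma)$. Every nondegenerate centered Gaussian regression with $\mathrm{Cov}(\tilde y)=I$ has this form.

The *fixed-design model* with noise covariance $\Psi\succ0$ holds $Z_*$ fixed and sets

$$\tilde Y=Z_*B^{\rm BS}\Psi+E\Psi^{1/2}, \tag{2.3}$$

where $E$ has independent standard normal entries. In both models, the coefficient matrix has the same column space and the same zero rows as $B^{\rm BS}$.

## 3. Equivalence with linear regression

### 3.1. Conversion of samples

Let $\mathcal L_n$ be the experiment of observing $Z$, and let $\mathcal R_N$ be that of observing $N\ge1$ independent pairs from (2.2). Both are indexed by all $(\Theta,\Sigma)$. The deficiency $\delta(\mathcal E,\mathcal F)$ of Le Cam (1964) is the infimum, over randomized maps that do not use the parameter, of the worst-case total variation distance between the transformed data of $\mathcal E$ and the data of $\mathcal F$. We normalize this distance to lie in $[0,1]$.

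**Lemma 1.** (cf. Hansen and Torgersen, 1974) *Let $F\in\mathbb R^{k\times d}$ and $F'\in\mathbb R^{k'\times d}$ satisfy $k'+d\le k$ and $F'^TF'\preceq F^TF$. Then $AF=F'$ for a matrix $A$ with $AA^T=I$, formed by the first $k'$ rows of a product of at most $d$ reflections.*

To convert an LDA sample, we draw Gaussian responses, map the coded labels onto them by Lemma 1, and apply the same map to the inputs. The next theorem shows that no conversion has a better guarantee uniformly in $p$.

**Theorem 1.** *Let $W$ be a $d\times d$ Wishart matrix with $N$ degrees of freedom and identity scale. Then*

$$\sup_p\delta(\mathcal L_n,\mathcal R_N)=\mathbf P\{\rho_{\max}(W)>n\}\quad\text{if } N\le n-K,$$

$$\sup_p\delta(\mathcal R_N,\mathcal L_n)=\mathbf P\{\rho_{\min}(W)<n\}\quad\text{if } N\ge n+K-2.$$

**Corollary 1.** *Let $t>0$, $N_-\le n-K$ and $N_+\ge n+K-2$ satisfy $|\sqrt{N_\pm}-\sqrt n|\ge\sqrt d+t$. For any $p$, any set of parameters and any loss with values in $[0,1]$, the minimax risks $\mathcal M$ satisfy*

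$$\mathcal M(\mathcal R_{N_+})-e^{-t^2/2}\le\mathcal M(\mathcal L_n)\le\mathcal M(\mathcal R_{N_-})+e^{-t^2/2}.$$

**Remark 1.**

(a) For two classes, the deficiencies are $\mathbf P(\chi^2_N>n)$ and $\mathbf P(\chi^2_N<n)$. In general, $t=\sqrt{2\log n}$ gives an error of at most $1/n$ at a cost of $O(\sqrt{n(K+\log n)})$ observations.

(b) If $K/n\to\gamma\in(0,1)$, the limits of the extreme eigenvalues (Bai and Yin, 1993) show that the two suprema jump between $0$ and $1$ at $N/n=(1-\sqrt\gamma)^2$ and $N/n=(1+\sqrt\gamma)^2$, respectively. A positive fraction of the sample must then be lost.

(c) The conversions use only Gaussian sampling and elementary matrix operations. Hence they also turn efficient algorithms for either problem into efficient algorithms for the other.

### 3.2. Comparison of probabilities

Theorem 1 changes the data, so it does not describe the estimators used in practice. For those, we condition on the design. Assume $n\ge4$, and let

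$$H=Z_*B^{\rm BS},\qquad \Psi_*=2n\Big[(n-2)I+\{(n-2)^2I+4nH^TH\}^{1/2}\Big]^{-1}.$$

This matrix solves

$$\Psi_*H^TH\Psi_*+(n-2)\Psi_*=nI. \tag{3.1}$$

**Lemma 2.**

*(a) Given $Z_*$, the matrix $Y_*$ has density proportional to $\exp\langle H,y\rangle$ with respect to the uniform law on $\{y:y^Ty=nI\}$.*

*(b) Let $K=2$ and $n\to\infty$. Then $\Psi_*/\Psi_0\to1$ in probability, uniformly in $p$ and the parameters. In model (2.3) with $\Psi=\Psi_*$, we have $\|\tilde Y\|^2/n\to1$ in probability, uniformly in $H$.*

The law in (a) is the matrix von Mises–Fisher law, which is a normal law conditioned on $\tilde Y^T\tilde Y=nI$ (Downs, 1972). The conditioning event has probability zero, so regression theorems do not apply to it directly. We will show that conditioning can be replaced by standardizing.

A *test function* is a measurable function $\phi(z,y)\ge0$. When $K>2$, we also require that $\phi(z,yR)=\phi(z,y)$ for all orthogonal $R$, which says that $\phi$ does not depend on the arbitrary choice of coding. A test function may depend on the parameters. Examples are the loss of an estimator and the indicator of a selection error. Define

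$$\mathbf E^{\rm LDA}\phi=\mathbf E\{\phi(Z_*,Y_*)\mid Z_*\},\qquad \mathbf E^{\rm REG}_\Psi\phi=\mathbf E\,\phi\big(Z_*,\sqrt n\,\tilde Y(\tilde Y^T\tilde Y)^{-1/2}\big),$$

where the first expectation uses the law in Lemma 2(a) and the second uses (2.3) with $Z_*$ fixed.

**Theorem 2.** *Let $C_{n,K}\in[1,\infty]$ be the smallest constant such that*

$$\mathbf E^{\rm LDA}\phi\le C_{n,K}\,\mathbf E^{\rm REG}_{\Psi_*}\phi \tag{3.2}$$

*for all dimensions, class sizes, parameters, values of $Z_*$ and test functions.*

*(a) For every $n\ge4$,*

$$C_{n,2}\le\frac3{\sqrt8}\exp\Big\{\frac5{3(n-2)}\Big\}.$$

*(b) For every fixed $K\ge2$,*

$$\lim_{n\to\infty}C_{n,K}=(9/8)^{K(K-1)/4}.$$

*The limit is unchanged if $\mathbf E^{\rm REG}_{\Psi_*}\phi$ in (3.2) is replaced by $\sup_\Psi\mathbf E^{\rm REG}_\Psi\phi$.*

**Remark 2.**

(a) We have $C_{n,2}<1.1$ for $n\ge50$. Consider any regression method that standardizes its response and controls the familywise error rate or the false discovery rate at $0.05$ in the fixed-design Gaussian model. On the rotated two-class sample, it controls the same rate at $0.055$.

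(b) Inequality (3.2) applies both to an event and to its complement. Hence, for fixed $K$, a probability that tends to $0$ or to $1$ in the regression does the same in LDA. Both sides of a sharp threshold therefore transfer with their constants.

(c) The dependence of $\Psi_*$ on the design is harmless, since fixed-design theorems allow the coefficients and the noise level to be chosen after the design.

### 3.3. Transfer without loss

The factor in Theorem 2 is needed for inequalities. It disappears for identities and for limits that are stable in the noise level.

**Theorem 3.** *Let $\phi\le1$ be a test function, let $\alpha\in[0,1]$, and fix $Z_*$.*

*(a) If $\mathbf E^{\rm REG}_\Psi\phi=\alpha$ for all $\Psi\succ0$, then $\mathbf E^{\rm LDA}\phi=\alpha$.*

*(b) For each $\epsilon>0$ there are $\eta>0$ and $n_\epsilon$, depending only on $\epsilon$ and $K$, such that the following holds for $n\ge n_\epsilon$. If*

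$$|\mathbf E^{\rm REG}_\Psi\phi-\alpha|\le\eta\quad\text{whenever}\quad\|\Psi_*^{-1/2}\Psi\Psi_*^{-1/2}-I\|_2\le n^{-1/2},$$

*then $|\mathbf E^{\rm LDA}\phi-\alpha|\le\epsilon$.*

**Remark 3.** Part (a) contains the classical $t$ and $F$ tests. It also covers tests of zero coefficients that have exact level $\alpha$ given a selection event, when both the test and the event use the standardized response. For these, take $\phi$ equal to the test on the event and to $\alpha$ elsewhere. By part (b), a limit distribution of a scale-free statistic is the same in LDA as in regression, provided that it is unaffected by relative changes of order $n^{-1/2}$ in $\Psi$.

## 4. Applications to sparse linear discriminant analysis

In this section $K=2$. We write $\beta^{\rm OR}=B^{\rm OR}$ and $\sigma^2=\Psi_0\le1$. Let $\mathcal S$ be the support of the Bayes direction, $q=|\mathcal S|$ and $m_{\mathcal S}=\min_{j\in\mathcal S}|\beta_j^{\rm OR}|$.

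### 4.1. Concave penalized estimation

Fix $a>0$. Following Kwon *et al.* (2024), we consider penalties with the following properties.

(J1) $J_\lambda$ is continuous, concave and non-decreasing on $[0,\infty)$, with $J_\lambda(0)=0$.

(J2) $J_\lambda$ is continuously differentiable on $(0,\infty)$, with $J'_\lambda(0+)=\lambda$.

(J3) $J'_\lambda(t)\ge\lambda-t/a$ for $t<a\lambda$, and $J'_\lambda(t)=0$ for $t>a\lambda$.

The penalties of Fan and Li (2001) and Zhang (2010) are examples. Let $\Xi_\lambda^\kappa$ be the set of local minimizers of

$$L_\lambda(\beta)=\|Y-Z\beta\|^2/2n+\sum_{j\le p}J_\lambda(|\beta_j|)$$

whose number $\|\beta\|_0$ of nonzero entries is at most $\kappa$. The oracle estimator $\hat\beta^{\rm OR}$ is the least squares estimator supported on $\mathcal S$. For a fixed $\tau>2$, define

$$\mathrm{IC}(\beta)=n\log\|Y-Z\beta\|^2+\tau\|\beta\|_0\log p .$$

### 4.2. Oracle property

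We use one regularity condition.

(C1) There is a constant $b>0$ such that $\max_j\Sigma_{jj}\le1/b$ and $\rho_{\min}(\Omega_{\mathcal{DD}})\ge b$ for all $|\mathcal D|\le2\kappa$.

**Theorem 4.** *Assume (C1), $p\to\infty$, $1\le q\le\kappa$, $\kappa\log p=o(n)$ and*

$$\sigma\sqrt{\log p/n}\ll\lambda\ll m_{\mathcal S}.$$

*Then the following hold with probability tending to one.*

*(a) $\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}$ simultaneously for all penalties satisfying (J1)–(J3).*

*(b) $\hat\beta^{\rm OR}$ is the unique minimizer of $\mathrm{IC}$ over $\{\beta:\|\beta\|_0\le\kappa\}$, and hence over $\bigcup_{\lambda'>0}\Xi_{\lambda'}^\kappa$.*

**Remark 4.**

(a) Kwon *et al.* (2024) assume $\kappa^3\log p=o(n)$, $\lambda\gg q\sqrt{\log p/n}$ and three sup-norm bounds. Theorem 4 has the regression rates and drops those bounds. It also allows arbitrary class proportions and a diverging distance between the classes. Their coding is a multiple of ours, which only rescales $\beta$ and $\lambda$.

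(b) The regression facts behind Theorem 4 are standard (Chen and Chen, 2008; Kim and Kwon, 2012; Wang *et al.*, 2013). Our proof checks the design, argues with independent normal errors, and then applies (3.2).

### 4.3. False discovery rate

Let $n>2p$. As in Barber and Candès (2015), construct from $Z_*$ a knockoff matrix $Z'$ such that $Z'^TZ'=Z_*^TZ_*$ and $Z_*^TZ_*-Z_*^TZ'$ is diagonal. Put $A=(Z_*,Z')$. Let $(W_1,\dots,W_p)$ be a function of $(A^TA,A^TY_*)$ such that exchanging variable $j$ with its knockoff changes the sign of $W_j$ and nothing else. For $\alpha\in(0,1)$, select $\hat{\mathcal S}=\{j:W_j\ge T\}$, where $T$ is the smallest positive $t$ among the $|W_j|$ with

$$1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}.$$

Nothing is selected if there is no such $t$.

**Theorem 5.** *Under (2.1) with $K=2$ and $n>2p$, for all means, covariance matrices and class sizes,*

$$\mathbf E\big\{|\hat{\mathcal S}\setminus\mathcal S|/\max(1,|\hat{\mathcal S}|)\big\}\le\alpha .$$

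## 5. Concluding remarks

Under the usual normal model, the link between LDA and least squares is distributional as well as algebraic. For two classes, exchanging the samples costs little more than $\sqrt n$ observations. Using the labels unchanged multiplies error probabilities by at most about $1.061$ in large samples. In particular, the random design does not force the stronger conditions previously used for concave penalties.

The proofs rely on normality and on a common covariance matrix, and we claim nothing without them. Theorems 2 and 3 concern standardized responses, so they do not transfer limit laws for the length of the coefficient vector. For $K>2$ we have only the limiting constant in Theorem 2. Finally, the lower bounds in Theorem 1 use unrestricted means and $p\to\infty$, and the deficiencies over sparse parameter sets may be smaller.

## Appendix

We use the following bound of Davidson and Szarek (2001). For a $k\times l$ standard normal matrix $G$, each of the inequalities

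$$\rho_{\max}^{1/2}(G^TG)\le\sqrt k+\sqrt l+t,\qquad \rho_{\min}^{1/2}(G^TG)\ge\sqrt k-\sqrt l-t \tag{A.1}$$

fails with probability at most $e^{-t^2/2}$.

**Proof of Lemma 1.** Stack $F'$, $(F^TF-F'^TF')^{1/2}$ and zero rows into a $k\times d$ matrix $F''$. It has the same Gram matrix as $F$. Reflect the columns of $F$ onto those of $F''$ one at a time. Each reflection fixes the columns already matched, because their inner products with the two vectors being exchanged agree. Keep the first $k'$ rows of the product. □

**Proof of Theorem 1.** First, we prove the upper bounds. Fix a value of $O$. Then $Z=O^TZ_*$, and the rows of $Z_*-Y_*\Theta^T$ are independent $N(0,\Sigma)$.

Let $N\le n-K$, and draw an $N\times d$ standard normal matrix $\tilde Y$. If $\tilde Y^T\tilde Y\preceq nI$, Lemma 1 gives $A$ with $AY_*=\tilde Y$. Given $\tilde Y$, the rows of $AZ_*-\tilde Y\Theta^T$ are independent $N(0,\Sigma)$, exactly as in $\mathcal R_N$. The distance is therefore at most the probability that $\tilde Y^T\tilde Y\preceq nI$ fails.

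Conversely, let $(\tilde X,\tilde Y)$ be the data of $\mathcal R_N$ with $N\ge n+K-2$. If $\tilde Y^T\tilde Y\succeq nI$, choose $A$ with $A\tilde Y=Y_*$. Given $\tilde Y$, the matrix $O^TA\tilde X$ then has the law of $Z$. This proves the other upper bound.

Second, we prepare the lower bounds. Set $\Sigma=I$, and give the entries of $\Theta$ independent $N(0,v)$ priors. In any decision problem, the best average success probability in $\mathcal F$ exceeds that in $\mathcal E$ by at most $\delta(\mathcal E,\mathcal F)$.

Let $S=nI$ in $\mathcal L_n$, and $S=\tilde Y^T\tilde Y$ in $\mathcal R_N$. Given the data, the rows of $\Theta$ are independent and normal with covariance $(S+I/v)^{-1}$. A normal law gives the most mass to the ball centered at its mean. Hence, for any unit vector $c$ and any $h\in\mathbb R^p$ chosen from the data,

$$\mathbf P(\|h-\Theta c\|^2\le p/x\mid\text{data})\le\mathbf P\{c^T(S+I/v)^{-1}c\,\chi^2_p\le p/x\mid\text{data}\}. \tag{A.2}$$

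Third, we choose two decision problems and let $p\to\infty$.

For the first formula, fix $x>n+1/v$, and ask for a pair $(c,h)$ with $\|c\|=1$ and $\|h-\Theta c\|^2\le p/x$. By (A.2), the success probability in $\mathcal L_n$ tends to zero. In $\mathcal R_N$, take a top eigenvector $c$ of $S$ and $h=\tilde X^T\tilde Yc/\rho_{\max}(S)$. Given $\tilde Y$, we have $h\sim N(\Theta c,I/\rho_{\max}(S))$, so the success probability tends to $\mathbf P\{\rho_{\max}(W)>x\}$. Let $v\to\infty$ and $x\downarrow n$.

For the second formula, fix $0<x<n$, and ask for $\hat\Theta$ with $\|\hat\Theta-\Theta\|_2^2\le p/x$. In $\mathcal L_n$, the estimator $Z^TY/n$ succeeds with probability tending to one, by (A.1). In $\mathcal R_N$, apply (A.2) with a bottom eigenvector $c$ of $S$ and $h=\hat\Theta c$. The limiting failure probability is at least $\mathbf P\{\rho_{\min}(W)+1/v<x\}$. Let $v\to\infty$ and $x\uparrow n$. □

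**Proof of Corollary 1.** By (A.1), both conversions have error at most $e^{-t^2/2}$. Composing a decision rule with a conversion increases its risk by at most this amount. □

**Proof of Lemma 2.** The matrix $Y_*$ is uniform on $\{y:y^Ty=nI\}$. Given $Y_*=y$, the density of $Z_*$ at $z$ is proportional to

$$\exp\{-\mathrm{tr}(z\Sigma^{-1}z^T)/2+\langle zB^{\rm BS},y\rangle-n\,\mathrm{tr}(\Theta^T\Sigma^{-1}\Theta)/2\}.$$

Only the middle term involves $y$, which proves (a).

For (b), let $s=\Theta^T\Sigma^{-1}\Theta$, so that $\Psi_0=1/(1+s)$. Then $H=sY_*+\sqrt s\,e$ with $e$ standard normal and independent of $Y_*$. Chebyshev's inequality gives $\|H\|^2=ns(1+s)\{1+o_p(1)\}$ uniformly in $s$. At $\Psi=c\Psi_0$, the left side of (3.1) is therefore

$$n\,\frac{c^2s+c}{1+s}\{1+o_p(1)\}.$$

With probability tending to one, this exceeds $n$ for fixed $c>1$ and is below $n$ for fixed $c<1$. Monotonicity gives $\Psi_*/\Psi_0\to1$. Finally, $\Psi_*\le2$ by (3.1), and $\|\tilde Y\|^2$ has mean $n+\Psi_*$ and variance at most $4\Psi_*(n+\Psi_*)$. □

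**Notation for Theorems 2 and 3.** Fix $Z_*$, and put

$$\ell=n-2,\qquad M=H\Psi_*^{1/2},\qquad D=\sqrt n\,\Psi_*^{-1/2}.$$

By (3.1), $D^2=M^TM+\ell I$. After an orthogonal change of the coding, we may assume that $D=\mathrm{diag}(r_1,\dots,r_d)$.

Let $\mu$ be the uniform law on the $(n-1)\times d$ matrices $v$ with $v^Tv=I$, and write $\phi(v)$ for $\phi(Z_*,\sqrt nv)$. By Lemma 2,

$$\mathbf E^{\rm LDA}\phi=\int\phi f\,d\mu,\qquad f(v)=e^{\langle M,vD\rangle}\Big/\int e^{\langle M,v'D\rangle}\mu(dv').$$

In (2.3) with $\Psi=\Psi_*$, let $G=\tilde Y\Psi_*^{-1/2}=M+E$. Almost surely there is a unique factorization

$$G=VD(I+X),\qquad V^TV=I,\quad X=X^T,\quad I+X\succ0,$$

because $D(I+X)D$ must equal $(DG^TGD)^{1/2}$. The matrix $V$ has the same column space as $\tilde Y$, and $V=\tilde Y/\|\tilde Y\|$ when $d=1$. Hence $\mathbf E^{\rm REG}_{\Psi_*}\phi=\int\phi g\,d\mu$, where $g$ is the density of $V$.

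To prove (3.2), it suffices to bound $f/g$. We use the inequality

$$\int F(x)\,dx\ge\int\{F(x_0+x)F(x_0-x)\}^{1/2}dx,\qquad F\ge0, \tag{A.3}$$

in which all terms of $\log F$ that are linear in $x$ cancel.

**Proof of Theorem 2(a).** Let $\nu=\|M\|$, $r=r_1$ and $t_0=\nu/r$, so that $r^2=\nu^2+\ell$. For $k\ge0$, log-convexity of the gamma function gives

$$\omega(k):=\int_{-1}^1(1-u^2)^k\,du=\frac{\sqrt\pi\,\Gamma(k+1)}{\Gamma(k+3/2)}\ge\sqrt{\frac\pi{k+1}}.$$

First, polar coordinates give

$$g(v)=\frac1A\int_0^\infty x^\ell e^{-(x^2+\nu^2)/2+x\langle M,v\rangle}dx,\qquad A=2^{(\ell-1)/2}\,\Gamma\Big(\frac{\ell+1}2\Big).$$

Apply (A.3) at $x_0=r$. For $|x|<r$, the geometric mean equals the value of the integrand at $r$ times $(1-x^2/r^2)^{\ell/2}e^{-x^2/2}$. This factor is at least $(1-x^2/r^2)^{(\ell+r^2)/2}$, so

$$g(v)\ge\frac{r^\ell}A\,e^{-(r^2+\nu^2)/2+r\langle M,v\rangle}\sqrt{\frac{2\pi r^2}{\ell+r^2+2}}. \tag{A.4}$$

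Second, the normalizing constant of $f$ is

$$c=\frac1{\omega(\ell/2-1)}\int_{-1}^1e^{r\nu t}(1-t^2)^{\ell/2-1}dt .$$

Let $h=(1-t_0^2)/\sqrt{2(1+t_0^2)}$, and note that $h\le1-t_0$. For $|x|<h$,

$$\{1-(t_0+x)^2\}\{1-(t_0-x)^2\}\ge(1-t_0^2)^2(1-x^2/h^2),$$

since the difference between the two sides is $x^4$. Apply (A.3) at $t_0$, using $r\nu t_0=\nu^2$, $1-t_0^2=\ell/r^2$ and the bound on $\omega((\ell-2)/4)$. This gives

$$c\ge\frac{e^{\nu^2}(\ell/r^2)^{\ell/2}}{\omega(\ell/2-1)}\sqrt{\frac{2\pi}{(\ell+2)(1+t_0^2)}}. \tag{A.5}$$

Third, Stirling's upper bound gives

$$A\,\omega(\ell/2-1)=2^{(\ell-1)/2}\sqrt\pi\,\Gamma(\ell/2)\le\sqrt2\,\pi\,\ell^{(\ell-1)/2}e^{-\ell/2+1/(6\ell)}.$$

Combining this with (A.4) and (A.5), we obtain

$$\Big\{\frac{f(v)}{g(v)}\Big\}^2\le e^{1/(3\ell)}\,\frac{\ell+2}\ell\cdot\frac{1+t_0^2}2\cdot\frac{\ell+r^2+2}{r^2}.$$

Put $w=\ell/r^2\in(0,1]$. Since $\ell+r^2+2\le(\ell+r^2)(1+1/\ell)$, the right side is at most

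$$e^{10/(3\ell)}(1-w/2)(1+w)\le\tfrac98\,e^{10/(3\ell)}.\qquad\square$$

**Local coordinates.** For general $d$, let $s_{ij}=(r_i^2+r_j^2)^{1/2}$ for $i<j$, and $s_{ii}=r_i$. For $i\le j$, define

$$\xi_{ij}=s_{ij}X_{ij},\qquad \zeta_{ij}=\frac{s_{ij}(G^TG-D^2)_{ij}}{r_i^2+r_j^2},\qquad w_{ij}=\frac{2\ell}{r_i^2+r_j^2}\in(0,1].$$

Then $\|DX\|^2=\|\xi\|^2$ and $\ell\,\mathrm{tr}X^2=\sum w_{ij}\xi_{ij}^2$, where sums and products run over $i\le j$.

Fix $d$, and let $n\to\infty$ along any sequence of matrices $M$ for which all $w_{ij}$ converge. We denote the limits by $w_{ij}$ as well. Since

$$G^TG-D^2=XD^2+D^2X+(DX)^T(DX),$$

the one-to-one map $\xi\mapsto\zeta$ is the identity plus a quadratic map with coefficients $O(\ell^{-1/2})$. Its Jacobian $J_n$ therefore tends to one locally uniformly. Moreover, for fixed $R$ and large $n$, the image of the ball of radius $2R$ contains the ball of radius $R$. Thus tightness of $\zeta$ implies that $\xi-\zeta\to0$ in probability.

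With $S=G^TG$, Lebesgue measure for $G$ is proportional to $\det(S)^{(\ell-d)/2}dS\,\mu(dv)$. This is the usual polar formula, since $V$ differs from the polar factor by a right orthogonal factor that depends only on $S$. Hence the joint density of $(V,\xi)$ is

$$\gamma_nf(v)\,k_n(\xi)\,e^{\Lambda_{n,v}(\xi)}, \tag{A.6}$$

where $\gamma_n$ is a constant, $\Lambda_{n,v}$ is linear, and

$$k_n(\xi)=J_n(\xi)\,e^{-\|\xi\|^2/2}\{\det(I+X)e^{-\mathrm{tr}X}\}^{\ell-d}\,1\{I+X\succ0\}.$$

Expanding the log-determinant shows that, locally uniformly,

$$k_n(\xi)\to k(\xi)=\exp\Big\{-\tfrac12\sum(1+w_{ij})\xi_{ij}^2\Big\}.$$

Let $\varphi$ be the centered normal density with independent coordinates of variances $1-w_{ij}/2$, and let $L(u)$ be its moment generating function.

**Lemma 3.** *Along such a sequence, the following hold.*

*(a) $\mathbf Ee^{u^T\zeta}\to L(u)$ for every $u$.*

*(b) If $0\le\phi_n\le1$ and $\mathbf E\{\phi_n(V)e^{u^T\zeta}\}\to\alpha L(u)$ for $\|u\|\le1/2$, then $\gamma_n\int\phi_nf\,d\mu\to\alpha\varphi(0)$. In particular, $\gamma_n\to\varphi(0)$.*

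**Proof.** Let $U$ be symmetric with $U_{ij}=u_{ij}/(2s_{ij})$ for $i\le j$. Then

$$u^T\zeta=\mathrm{tr}\{U(G^TG-D^2)\},\qquad\|DU\|=\|u\|/2,\qquad\|U\|\le\|u\|/(2\sqrt\ell).$$

For large $n$, a Gaussian integral gives

$$\log\mathbf Ee^{u^T\zeta}=-\frac{n-1}2\log\det(I-2U)+\mathrm{tr}\{MU(I-2U)^{-1}M^T\}-\mathrm{tr}(UD^2).$$

The terms linear in $U$ sum to $\mathrm{tr}\,U=o(1)$. The remainder is

$$\ell\,\mathrm{tr}U^2+2\|MU\|^2+o(1)=2\|DU\|^2-\ell\,\mathrm{tr}U^2+o(1)\to\tfrac12\sum(1-w_{ij}/2)u_{ij}^2,$$

which proves (a).

For (b), the continuity theorem for moment generating functions shows that the law of $\zeta$, weighted by $\phi_n(V)$, converges weakly to the measure with density $\alpha\varphi$. By (a), $\xi-\zeta\to0$ in probability, so the same holds for $\xi$. By (A.6), the weighted law of $\xi$ has density $k_nh_n$, where

$$h_n(\xi)=\gamma_n\int\phi_n(v)f(v)e^{\Lambda_{n,v}(\xi)}\mu(dv)$$

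is nonnegative and convex. Thus $h_n\to\alpha\varphi/k$ when integrated against continuous functions of compact support.

A convex function is at most its average over a ball centered at the point. Hence the $h_n$ are locally uniformly bounded and, by convexity, locally equi-Lipschitz. The convergence is therefore pointwise, and evaluation at $\xi=0$ proves the claim. Taking $\phi_n=1$ gives the last assertion. □

**Proof of Theorem 2(b).** First, we prove the upper bound. By (A.3) and (A.6), for every $v$,

$$g(v)\ge f(v)\,\gamma_n\int\{k_n(\xi)k_n(-\xi)\}^{1/2}d\xi .$$

By Lemma 3 and Fatou's lemma, the factor multiplying $f(v)$ has lower limit at least

$$\varphi(0)\int k(\xi)\,d\xi=\prod\{(1-w_{ij}/2)(1+w_{ij})\}^{-1/2}\ge(8/9)^{d(d+1)/4}.$$

Every sequence of matrices $M$ has a subsequence on which the $w_{ij}$ converge. Hence $\limsup C_{n,K}\le(9/8)^{K(K-1)/4}$.

Second, we construct events that approach the bound. Take $M=\sqrt\ell\,U_0$ with $U_0^TU_0=I$, so that $D=\sqrt{2\ell}\,I$. This occurs for $p=d$, $\Sigma=\Theta=I$ and $Z_*=\ell\sqrt{2/n}\,U_0$. Let $\Pi$ be the projection onto the column space of the response, and put

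$$Q=U_0^T\Pi U_0,\qquad x=\sqrt\ell\,(Q-I/2),\qquad\phi=1\{\|x\|\le\epsilon\}.$$

In LDA, $Q=TT^T$, where $T=U_0^TY_*/\sqrt n$ has density proportional to

$$\exp(\sqrt2\,\ell\,\mathrm{tr}\,T)\det(I-T^TT)^{\ell/2-d},\qquad\|T\|_2<1.$$

The function $\log\det(I-T^TT)=\log\det\left(\begin{smallmatrix}I&T\\T^T&I\end{smallmatrix}\right)$ has a negative definite Hessian. At $T=I/\sqrt2$, the gradient of the log-density is $O(1)$. Invariance under transposition separates the symmetric and antisymmetric directions in its Hessian. The second derivative in a symmetric direction $S$ is $-\{6\ell+O(1)\}\mathrm{tr}S^2$.

Concavity supplies an integrable envelope for the rescaled densities, so $\sqrt\ell(T-I/\sqrt2)$ converges to the corresponding normal law. To first order, $Q-I/2$ is $\sqrt2$ times the symmetric part of $T-I/\sqrt2$. Therefore $x$ has a limit density proportional to $\exp\{-(3/2)\mathrm{tr}\,x^2\}$ on the symmetric matrices.

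Third, consider (2.3) with any sequence of matrices $\Psi$. Then $\tilde Y\Psi^{-1/2}=U_0A_0+E$ with $A_0\succ0$, and

$$Q(I-Q)^{-1}=(A_0+E_1)W_1^{-1}(A_0+E_1)^T.$$

Here $E_1=U_0^TE$ is standard normal, and $W_1$ is an independent Wishart matrix with $n-1-d$ degrees of freedom.

Suppose that $\mathbf E^{\rm REG}_\Psi\phi$ stays away from zero along a subsequence. Since $W_1=\ell I+O_p(\sqrt\ell)$, the eigenvalues of $A_0$ must be $\sqrt\ell+O(1)$. Expanding the last display gives

$$4x=2(A_0-\sqrt\ell\,I)+E_1+E_1^T-(W_1-\ell I)/\sqrt\ell+o_p(1).$$

In the limit, the random entries on and above the diagonal of the right side are independent normal variables, with variances $6$ and $3$ respectively. Every limit law of $x$ is thus a translate of the density proportional to $\exp\{-(4/3)\mathrm{tr}\,x^2\}$. The centered translate gives the most mass to $\{\|x\|\le\epsilon\}$.

Consequently, the lower limit of $\mathbf E^{\rm LDA}\phi/\sup_\Psi\mathbf E^{\rm REG}_\Psi\phi$ is at least the ratio of the masses that the two centered laws give to this ball. As $\epsilon\to0$, the ratio tends to

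$$\{(3/2)/(4/3)\}^{d(d+1)/4}=(9/8)^{K(K-1)/4}.\qquad\square$$

**Proof of Theorem 3.** For (a), define the continuous function

$$F(S)=\int\{\phi(v)-\alpha\}e^{\langle H,vS^{1/2}\rangle}\mu(dv),\qquad S\succ0.$$

The density of $\tilde Y$ in (2.3) is proportional to $\exp\{\langle H,y\rangle-\mathrm{tr}(\Psi^{-1}y^Ty)/2\}$. In polar coordinates, the assumption reads

$$\int_{S\succ0}F(S)\det(S)^{(\ell-d)/2}e^{-\mathrm{tr}(\Psi^{-1}S)/2}dS=0\quad\text{for all }\Psi\succ0.$$

Uniqueness of Laplace transforms gives $F=0$, and $F(nI)=0$ is the claim.

Suppose that (b) fails. Then there are counterexamples $(\phi_n,\alpha_n)$ for a fixed $\epsilon$ with $n\to\infty$ and $\eta\to0$. We may assume that $\alpha_n\to\alpha$ and that the $w_{ij}$ converge.

With $U$ as in Lemma 3, tilting the law of $\tilde Y$ by $e^{u^T\zeta}$ gives model (2.3) with

$$\Psi=\Psi_*^{1/2}(I-2U)^{-1}\Psi_*^{1/2}.$$

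For $\|u\|\le1/2$ and large $n$, this matrix lies in the range covered by the assumption. Hence

$$\mathbf E\{\phi_n(V)e^{u^T\zeta}\}=\mathbf Ee^{u^T\zeta}\cdot\mathbf E^{\rm REG}_\Psi\phi_n\to\alpha L(u).$$

Lemma 3 gives $\int\phi_nf\,d\mu\to\alpha$, a contradiction. □

**Proof of Theorem 4.** First, we check the design. Write $Z_*=Y_*\Theta^T+E_0$, where the rows of $E_0$ are independent $N(0,\Sigma)$ and independent of $Y_*$. For each support $\mathcal D$ of size $\min(2\kappa,p)$, apply (A.1) with $t^2=6\kappa\log p$ to $(E_0)_{\mathcal D}\Sigma_{\mathcal{DD}}^{-1/2}$ and to its product with $Y_*^T/\sqrt n$. By a union bound, with probability tending to one, uniformly over $\|h\|_0\le2\kappa$,

$$\|E_0h\|^2=\{1+o(1)\}\,nh^T\Sigma h,\qquad|Y_*^TE_0h|\le o(n)(h^T\Sigma h)^{1/2}.$$

It follows that

$$\|Z_*h\|^2/n=\{1+o(1)\}\,h^T\Omega h\ge\rho\|h\|^2,\qquad\rho=b/2. \tag{A.7}$$

Let $\Pi_{\mathcal D}$ project onto the span of the columns of $Z_*$ in $\mathcal D$. For $j\notin\mathcal S$, take $h_j=1$, $h_{\mathcal S}=-\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal Sj}$ and zero elsewhere. Since $\Theta=\Sigma B^{\rm BS}$, we have $\Theta^Th=0$ and $h^T\Omega h\le\Sigma_{jj}$. Thus (A.7) gives

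$$\|(I-\Pi_{\mathcal S})Z_{*j}\|^2\le2n/b.$$

By Lemma 2, we may also assume that $\psi:=\Psi_*=\{1+o(1)\}\sigma^2$.

Fix a design with these properties. By Theorem 2(a), it suffices to prove the conclusions, uniformly over such designs, for the standardized response in the model

$$\tilde Y=Z_*\beta^0+\sqrt\psi\,E,\qquad\beta^0=(\psi/\sigma^2)\beta^{\rm OR}.$$

Second, we prove (a) by the argument of Kim and Kwon (2012). For a response $y$, let $\hat\beta$ be the oracle estimator and $G_j(\beta)=Z_{*j}^T(y-Z_*\beta)/n$. When $y=\tilde Y$, the variables $\hat\beta_j-\beta_j^0$ and $G_j(\hat\beta)$ are centered normal with variances $O(\sigma^2/n)$. Their maxima are therefore $O_p(\sigma\sqrt{\log p/n})$. By Lemma 2, standardization multiplies $\hat\beta$ and $G_j(\hat\beta)$ by $1+o_p(1)$. With probability tending to one,

$$\min_{j\in\mathcal S}|\hat\beta_j|>\lambda(a+1/\rho),\qquad\max_{j\notin\mathcal S}|G_j(\hat\beta)|<\lambda\min(1,a\rho).$$

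Also $G_j(\hat\beta)=0$ on $\mathcal S$. For small $h$, the objective at $\hat\beta+h$ exceeds that at $\hat\beta$ by

$$\|Z_*h\|^2/2n+\sum_{j\notin\mathcal S}\{J_\lambda(|h_j|)-G_j(\hat\beta)h_j\}\ge0,$$

so $\hat\beta$ is a local minimizer.

Let $\beta=\hat\beta+h$ be any local minimizer with $\|\beta\|_0\le\kappa$. Then $|G_j(\beta)|\le\lambda$, and $G_j(\beta)=J_\lambda'(|\beta_j|)\,\mathrm{sign}(\beta_j)$ when $\beta_j\ne0$. By (A.7),

$$\rho\|h\|^2\le\sum_jh_j\{G_j(\hat\beta)-G_j(\beta)\}.$$

Consider a term with $h_j\ne0$.

- If $j\notin\mathcal S$, it is less than $|h_j|\{\lambda\min(1,a\rho)-(\lambda-|h_j|/a)_+\}\le\rho h_j^2$.
- If $j\in\mathcal S$ and $|\beta_j|>a\lambda$, it is zero.
- Otherwise $|h_j|>\lambda/\rho$, and it is at most $\lambda|h_j|<\rho h_j^2$.

Each such term is less than $\rho h_j^2$, so $h=0$.

Third, we prove (b). Differences of IC do not depend on the scale of the response, so we use $\tilde Y$. For $|\mathcal T|\le\kappa$, put

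$$R_{\mathcal T}=\|(I-\Pi_{\mathcal T})\tilde Y\|^2/\psi,\qquad k=|\mathcal T\setminus\mathcal S|,\qquad l=|\mathcal S\setminus\mathcal T|,$$

and define $R_{\mathcal S\cup\mathcal T}$ in the same way. Fix $2<\tau_1<\tau_2<\tau$ with $\eta=(\tau_2-\tau_1)/3\le1$.

The difference $R_{\mathcal S}-R_{\mathcal S\cup\mathcal T}$ is $\chi_k^2$ and depends only on $\mathcal T\setminus\mathcal S$. By Chernoff's bound, it is at most $\tau_1k\log p$ for all $\mathcal T$, except with probability at most

$$\sum_{k\ge1}p^k(e\tau_1p^{-\tau_1}\log p)^{k/2}\to0.$$

If $l\ge1$, projecting on the direction of $(I-\Pi_{\mathcal T})Z_*\beta^0$ gives

$$R_{\mathcal T}-R_{\mathcal S\cup\mathcal T}\ge(\nu_{\mathcal T}+e_{\mathcal T})^2\ge\eta(\nu_{\mathcal T}^2/2-e_{\mathcal T}^2).$$

Here $e_{\mathcal T}$ is standard normal. By (A.7),

$$\nu_{\mathcal T}^2=\|(I-\Pi_{\mathc T})Z_*\beta^0\|^2/\psi\ge A_nl\log p$$

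for a sequence $A_n\to\infty$ that does not depend on $\mathcal T$. At most $p^j$ sets have $k+l=j$. Hence $e_{\mathcal T}^2\le3(k+l)\log p$ for all $\mathcal T$, with probability tending to one. For large $n$ we obtain, also when $l=0$,

$$R_{\mathcal T}-R_{\mathcal S}\ge(2\tau l-\tau_2k)\log p.$$

Since $R_{\mathcal S}=n\{1+o_p(1)\}$ and $(k+l)\log p=o(n)$, it follows that

$$n\log(R_{\mathcal T}/R_{\mathcal S})+\tau(k-l)\log p\ge\{\tau l+(\tau-\tau_2)k-o_p(1)(k+l)\}\log p>0$$

uniformly over $\mathcal T\ne\mathcal S$. Among vectors with support $\mathcal S$, the oracle estimator uniquely minimizes the residual sum of squares. This proves (b). □

**Proof of Theorem 5.** Condition on $A$. For $\mathcal D\subseteq\mathcal S^c$, let $A_{\mathcal D}$ be obtained by exchanging the variables in $\mathcal D$ with their knockoffs. It has the same Gram matrix as $A$, so $A_{\mathcal D}=RA$ for an orthogonal matrix $R$. The vector $H$ is a combination of columns that were not exchanged, so $RH=H$.

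By Lemma 2(a), $R^TY_*$ and $Y_*$ have the same conditional law, and hence so do $A_{\mathcal D}^TY_*$ and $A^TY_*$. The law of $(W_1,\dots,W_p)$ is therefore invariant under all sign changes on $\mathcal S^c$. Given the absolute values and the coordinates in $\mathcal S$, the signs of the remaining nonzero coordinates are independent and uniform. Barber and Candès (2015, Lemma 1 and the proof of Theorem 2) show that this property implies the stated bound for the threshold $T$. □

## References

Bai ZD and Yin YQ (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, *The Annals of Probability*, **21**, 1275–1294.

Barber RF and Candès EJ (2015). Controlling the false discovery rate via knockoffs, *The Annals of Statistics*, **43**, 2055–2085.

Bartlett MS (1939). The standard errors of discriminant function coefficients, *Supplement to the Journal of the Royal Statistical Society*, **6**, 169–173.

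Bing X and Wegkamp M (2023). Optimal discriminant analysis in high-dimensional latent factor models, *The Annals of Statistics*, **51**, 1232–1257.

Brennan M and Bresler G (2020). Reducibility and statistical-computational gaps from secret leakage, *Proceedings of Machine Learning Research*, **125**, 648–847.

Cai TT and Zhang L (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data, *Journal of the Royal Statistical Society Series B*, **81**, 675–705.

Chen J and Chen Z (2008). Extended Bayesian information criteria for model selection with large model spaces, *Biometrika*, **95**, 759–771.

Clemmensen L, Hastie T, Witten D, and Ersbøll B (2011). Sparse discriminant analysis, *Technometrics*, **53**, 406–413.

Davidson KR and Szarek SJ (2001). Local operator theory, random matrices and Banach spaces, In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland, Amsterdam.

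Downs TD (1972). Orientation statistics, *Biometrika*, **59**, 665–676.

Fan J and Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties, *Journal of the American Statistical Association*, **96**, 1348–1360.

Fisher RA (1936). The use of multiple measurements in taxonomic problems, *Annals of Eugenics*, **7**, 179–188.

Fisher RA (1938). The statistical utilization of multiple measurements, *Annals of Eugenics*, **8**, 376–386.

Gaynanova I (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring, *Bernoulli*, **26**, 286–322.

Gaynanova I and Kolar M (2015). Optimal variable selection in multi-group sparse discriminant analysis, *Electronic Journal of Statistics*, **9**, 2007–2034.

Hansen OH and Torgersen EN (1974). Comparison of linear normal experiments, *The Annals of Statistics*, **2**, 367–373.

Hastie T, Tibshirani R, and Buja A (1994). Flexible discriminant analysis by optimal scoring, *Journal of the American Statistical Association*, **89**, 1255–1270.

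Kim Y and Kwon S (2012). Global optimality of nonconvex penalized estimators, *Biometrika*, **99**, 315–325.

Kolar M and Liu H (2015). Optimal feature selection in high-dimensional discriminant analysis, *IEEE Transactions on Information Theory*, **61**, 1063–1083.

Kwon S, Kim H, Kim D, and Lee S (2024). Concave penalized linear discriminant analysis on high dimensions, *Communications for Statistical Applications and Methods*, **31**, 393–408.

Le Cam L (1964). Sufficiency and approximate sufficiency, *The Annals of Mathematical Statistics*, **35**, 1419–1455.

Lehmann EL and Scheffé H (1950). Completeness, similar regions, and unbiased estimation: Part I, *Sankhyā*, **10**, 305–340.

Mai Q, Zou H, and Yuan M (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions, *Biometrika*, **99**, 29–42.

Rao CR (1946). Tests with discriminant functions in multivariate analysis, *Sankhyā*, **7**, 407–414.

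Swensen AR (1980). Deficiencies between linear normal experiments, *The Annals of Statistics*, **8**, 1142–1155.

Wang L, Kim Y, and Li R (2013). Calibrating nonconvex penalized regression in ultra-high dimension, *The Annals of Statistics*, **41**, 2505–2536.

Zhang C-H (2010). Nearly unbiased variable selection under minimax concave penalty, *The Annals of Statistics*, **38**, 894–942.
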